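# LOCAL SOLUTIONS OF THE UNCONSTRAINED DIFFERENTIABLE PENALTY METHOD FOR IMPLICIT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty method of Tian, Li and Yang replaces an implicit complementarity problem by equations with a parameter $\rho>0$ and a power $p\ge1$, and minimizes their squared residual. We ask when this least-squares problem has spurious local solutions, that is, local minimizers with nonzero residual. Suppose that the data are Lipschitz, have locally Lipschitz Jacobians and form a uniform P-pair. If $p=1$, there is no spurious local solution once $\rho$ is small. If $p>1$, any such solution violates the constraints by at least a multiple of $\rho^{-p/(p-1)}$. This order is attained: for every $p>1$, some symmetric positive definite linear complementarity problem has a spurious local solution for all $\rho>0$. We also find a sharp threshold for $p=1$. No affine problem has a spurious strict local solution when $\rho\ge2$, whereas for each $\rho<2$ some symmetric positive definite problem does. The least dimension of such a problem is asymptotic to $16/(2-\rho)^3$ as $\rho\uparrow2$.

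**Key words.** implicit complementarity problems, lower-order penalty method, spurious local solution, uniform P-function, colorful Carathéodory theorem

**AMS subject classifications.** 90C33, 90C26, 65K15

## 1. Introduction.

Given continuously differentiable functions $H,F:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for $x\in\mathbb R^n$ with

$$H(x)\le0,\quad F(x)\le0,\quad \langle H(x),F(x)\rangle=0. \tag{1.1}$$

The choice $H(x)=x$ gives the nonlinear complementarity problem (NCP). If in addition $F(x)=Mx+q$, we obtain the linear complementarity problem LCP$(M,q)$. General references are [2, 4].

Unconstrained minimization formulations of (1.1) were analyzed by Tseng, Yamashita and Fukushima [13] and by Kanzow and Fukushima [8]. For the NCP and the LCP, see also Facchinei and Soares [5] and Zhou et al. [15]. Under monotonicity or P-type conditions, every stationary point of such a merit function solves the problem. The usual proof relies on the fact that the two partial derivatives of the underlying scalar function never have opposite signs.

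Power penalty methods [7, 14] approximate the problem by equations whose accuracy improves with a power $p$. Tian, Hu and Yang [11] gave a differentiable version with box constraints. Tian, Li and Yang [12] removed the constraints by introducing

$$\mathcal G(x,\rho):=\rho H(x)\circ F(x)+[H(x)]_+^{1+\frac1p}+[F(x)]_+^{1+\frac1p}=0. \tag{1.2}$$

Their algorithm applies a local method to

$$\min_x\ \Psi(x,\rho):=\tfrac12\|\mathcal G(x,\rho)\|^2 \tag{1.3}$$

for decreasing values of $\rho$. Their rate estimates concern exact solutions of (1.2). Their result on local solutions of (1.3), [12, Theorem 3.2], assumes monotonicity and also that the local solution is *feasible* for (1.1). Penalty iterates need not be feasible. Moreover, the sign property above fails for $\Psi$ at certain infeasible points, and stationary points with $\mathcal G\ne0$ occur even for $n=1$.

This leaves the following question, which to our knowledge has not been studied. *Does a small penalty parameter force every local solution of (1.3) to solve (1.2)?* Let

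$$\nu(x):=\max\{\|[H(x)]_+\|_\infty,\ \|[F(x)]_+\|_\infty\}$$

be the constraint violation. We consider Lipschitz uniform P-pairs with locally Lipschitz Jacobians (Assumption 2.3), a class that contains every LCP with a P-matrix. For this class, the answer is affirmative if and only if $p=1$.

- Every local solution with $\mathcal G\ne0$ satisfies $\rho\,\nu(x)^{1-1/p}>c$, where $c>0$ is independent of $\rho$ (Theorem 3.2). For $p=1$ this excludes all such points when $\rho\le c$. Neither feasibility nor strict complementarity is assumed.
- For every $p>1$ there is a symmetric positive definite $M$ such that, for every $q$ and all small $\rho$, LCP$(M,q)$ has such a local solution with violation of order $\rho^{-p/(p-1)}$ (Theorem 4.4). Thus a larger power improves the accuracy of the solutions of (1.2), but can create local solutions that escape to infinity.

Monotonicity cannot replace the P-condition, even for $p=1$ (Example 3.4). For $p=1$ we also determine the exact value of $\rho$ from which on no affine problem, monotone or not, has a strict local solution with $\mathcal G\neq0$. This value is $2$ (Theorems 5.2 and 5.3).

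Our P-condition is imposed jointly on $H$ and $F$, in the spirit of [8, 13], whereas [12] imposes conditions on each function separately. The first step of our main proof is the standard P-matrix argument used in [5]. The remainder is of second order. Second-order conditions have been used for a similar purpose in penalty methods for programs with complementarity constraints [6].

Section 2 collects definitions and tools. Section 3 proves the exclusion theorem, and Section 4 shows that it is sharp for $p>1$. Section 5 treats the threshold for $p=1$.

**Notation.** We set $r:=1+1/p\in(1,2]$ and $t_+:=\max\{t,0\}$. The operations $[\cdot]_+$, powers, $\max$ and the product $\circ$ act componentwise on vectors. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\nabla H$ is the Jacobian of $H$. We abbreviate "symmetric positive definite" to SPD.

## 2. Penalized Equations and Uniform P-Pairs.

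This section fixes the assumptions and records two lemmas used throughout.

**Definition 2.1.** A local solution $x$ of (1.3) is *spurious* if $\mathcal G(x,\rho)\ne0$.

Every solution of (1.1) solves (1.2). Hence, when (1.1) is solvable, the spurious local solutions are exactly the non-global ones.

**Definition 2.2.** The pair $(H,F)$ is a *uniform P-pair* if there is $\alpha>0$ such that

$$\max_j\,(H_j(x)-H_j(y))(F_j(x)-F_j(y))\ge\alpha\|x-y\|^2\quad\text{for all }x,y\in\mathbb R^n.$$

For the NCP this says that $F$ is a uniform P-function. A nonuniform version appears in [9, Definition 4.1].

**Assumption 2.3.** $(H,F)$ is a uniform P-pair, and the map $(H,F):\mathbb R^n\to\mathbb R^{2n}$ is Lipschitz with constant $L$ and has a locally Lipschitz Jacobian.

We use three known facts.

**Proposition 2.4.**

(a) ([2, Section 3.3]) A matrix $M$ is a P-matrix if and only if $\max_jd_j(Md)_j>0$ for all $d\ne0$. The transpose of a P-matrix is a P-matrix.

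(b) (Finsler–Debreu lemma [3]) If a quadratic form $Q$ satisfies $Q(d)>0$ for all nonzero $d\in\ker E$, then $Q(d)+t\|Ed\|^2$ is positive definite for all large $t$.

(c) (Colorful Carathéodory theorem [1]) If each of $n$ subsets of $\mathbb R^{n-1}$ contains $0$ in its convex hull, then one can choose a point from each so that the chosen points contain $0$ in their convex hull.

Define

$$\phi(a,b):=\rho ab+a_+^r+b_+^r,\qquad \psi:=\tfrac12\phi^2 .$$

Then $\phi_a=\rho b+ra_+^{r-1}$ and $\phi_b=\rho a+rb_+^{r-1}$. At a point $x$ we write

$$\zeta_j=(a_j,b_j):=(H_j(x),F_j(x)),\qquad (u_j,v_j):=\nabla\psi(\zeta_j).$$

Thus $\mathcal G_j=\phi(\zeta_j)$, and $x$ is a stationary point of (1.3) if and only if

$$\nabla H(x)^Tu+\nabla F(x)^Tv=0. \tag{2.1}$$

**Lemma 2.5.** The gradient of $\phi$ vanishes only at the origin, so $\mathcal G\ne0$ implies $(u,v)\ne0$. If $a>0>b$, then

$$\phi_b=\rho a,\qquad a\phi_a=\phi+(r-1)a^r. \tag{2.2}$$

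If $a\ge b$ and $\phi_a\phi_b<0$, then $a>0>b$, $\phi_a<0$ and $\phi<0$.

*Proof.* If $a>0$ then $\phi_b>0$, and if $b>0$ then $\phi_a>0$. If $a,b\le0$ then $\nabla\phi=\rho(b,a)$. This gives the first claim, and (2.2) is a direct computation. Both derivatives are nonnegative when $a,b\ge0$ and nonpositive when $a,b\le0$. The last claim follows from this and (2.2). ∎

The next lemma is a variant of the standard error bound for uniform P-functions; see [4, Chapter 6].

**Lemma 2.6.** Under Assumption 2.3 there is $\Gamma\ge1$, depending only on $n,\alpha,L$, with the following properties.

(a) Let each $\Xi_j$ be either $\max\{H_j,F_j\}$ or $\lambda_jH_j+\mu_jF_j$, where $(\lambda_j,\mu_j)$ is a nonnegative unit vector. Then $\Xi:\mathbb R^n\to\mathbb R^n$ is bijective and $\|x-y\|\le\Gamma\|\Xi(x)-\Xi(y)\|_\infty$. In particular, (1.1) has a unique solution $x^*$, and
$$\|x-x^*\|\le\Gamma\|\max\{H(x),F(x)\}\|_\infty. \tag{2.3}$$

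(b) If $(u,v)\ne0$ satisfies (2.1), there is an index $i$ with $u_iv_i<0$ and $\|(u,v)\|_\infty\le\Gamma\min\{|u_i|,|v_i|\}$.

*Proof.* (a) Let $j$ attain the maximum in Definition 2.2. The increments of $H_j$ and $F_j$ have the same sign, and each has modulus at least $(\alpha/L)\|x-y\|$. The increment of $\Xi_j$ therefore has at least this modulus. So $\Xi$ is injective with closed image. The image is open by invariance of domain, hence equals $\mathbb R^n$.

(b) The matrices $A=\nabla H(x)$ and $B=\nabla F(x)$ satisfy $\|A\|,\|B\|\le L$ and $\max_j(Ad)_j(Bd)_j\ge\alpha\|d\|^2$ for all $d$. For any such matrices, $A$ is nonsingular and $BA^{-1}$ is a P-matrix. If $A^Tu+B^Tv=0$ and $(u,v)\ne0$, then $u=-(BA^{-1})^Tv$ with $v\ne0$. Hence $\max_j(-u_jv_j)>0$ by Proposition 2.4(a). The set of all such $(A,B,u,v)$ with $\|(u,v)\|_\infty=1$ is compact. On it, therefore, $\max_j(-u_jv_j)\ge1/\Gamma$ for a suitable $\Gamma$. This gives (b). ∎

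## 3. Local Solutions for Small Penalty Parameters.

At a stationary point with $\mathcal G\ne0$, Lemma 2.6(b) supplies an index at which $\psi$ turns out to be concave in the variable $a$. We show that the other indices can follow a move in that direction at a smaller cost.

### 3.1. Exclusion of Spurious Local Solutions.

The first lemma chooses a line for each of the other indices. It covers points on the axes, where $\psi$ need not be twice differentiable.

**Lemma 3.1.** For each $\Lambda>0$ there is $C$, depending only on $p$ and $\Lambda$, with the following property. Let $\rho,s>0$ and $\varepsilon:=\rho s^{2-r}\le1$. Let $\zeta=(a,b)$ satisfy $a\ge b$ and

$$\|\nabla\psi(\zeta)\|_\infty\le\Lambda\rho s^{r+1}=\Lambda\varepsilon s^{2r-1}.$$

(a) There is a unit vector $e$ with $e_1e_2\le0$ such that $h(t):=\psi(\zeta+te)$ is $C^2$ near $0$ and
$$h''(0)\le C\varepsilon^{\frac2{p+2}}s^{2r-2}.$$

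(b) Either $|a|\le C\varepsilon^{-1/3}s$, or $0<a\le2\rho a^{2-r}|b|$.

*Proof.* Note that $\frac2{p+2}=\frac{2r-2}{2r-1}<1$. We distinguish four cases.

(I) Let $a\le0$, and take $e=(0,1)$. If $a=0$, then $h(t)=\frac12(b+t)_+^{2r}$ is $C^2$ and $h''(0)=0$. If $a<0$, then $\rho^2|a|^3\le|\psi_a|$, so $|a|\le C\varepsilon^{-1/3}s$. Hence $h''(0)=\rho^2a^2\le C\varepsilon^{4/3}s^{2r-2}$.

(II) Let $a>0$ and $b\ge0$, and take $e=(1,0)$. Since $\psi_a\ge a^{2r-1}$, we have $a\le C\varepsilon^{1/(2r-1)}s$. Consequently $\rho b\le\rho a\le Ca^{r-1}$, so that $\phi\le Ca^r$ and $\phi_a\le Ca^{r-1}$. Therefore
$$h''(0)=\phi_a^2+r(r-1)a^{r-2}\phi\le Ca^{2r-2}\le C\varepsilon^{\frac2{p+2}}s^{2r-2}.$$

(III) Let $a>0>b$ and $\phi\le-\frac12(r-1)a^r$, and take $e=(0,1)$. Then $|\psi_b|\ge\frac12(r-1)\rho a^{r+1}$, so $a\le Cs$. Hence $h''(0)=\rho^2a^2\le C\varepsilon^2s^{2r-2}$.

(IV) Let $a>0>b$ and $\phi>-\frac12(r-1)a^r$. By (2.2), $\phi_a\ge\frac12(r-1)a^{r-1}$. Take $e=(\phi_b,-\phi_a)/\|\nabla\phi\|$. Using (2.2) again, we find
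$$h''(0)=-\frac{\rho^2\phi\,\big(2\phi+(r-1)(2-r)a^r\big)}{\|\nabla\phi\|^2}.$$
This is nonpositive if $\phi\ge0$. Suppose that $\phi<0$. Since $\|\nabla\phi\|^2\ge2\phi_a\phi_b\ge(r-1)\rho a^r$, we get $h''(0)\le\rho|\phi|$. Also $|\phi|\le a^r$, so
$$|\psi_a|\ge\tfrac12(r-1)|\phi|a^{r-1}\ge\tfrac12(r-1)|\phi|^{(2r-1)/r}.$$
Thus $|\phi|\le Cs^r$ and $h''(0)\le C\varepsilon s^{2r-2}$.

This proves (a), and it proves (b) in cases (I)–(III). In case (IV), if $a^{r-1}\le2\rho|b|$, the second alternative in (b) holds. Otherwise $\phi\ge a^r/2$ and $\phi_a\ge a^{r-1}/2$, and the bound on $\psi_a$ gives $a\le Cs$. ∎

**Theorem 3.2.** Let Assumption 2.3 hold and let $p\ge1$. There is $c>0$ such that, for every $\rho>0$, every spurious local solution $x$ of (1.3) satisfies $\nu(x)>0$ and

$$\rho\,\nu(x)^{1-\frac1p}>c.$$

If $H$ and $F$ are affine, then $c$ can be chosen to depend only on $n,p,\alpha,L$.

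*Proof.* Let $x$ be a stationary point with $\mathcal G(x,\rho)\ne0$. Interchanging $H_j$ and $F_j$ changes neither $\Psi$, nor $\nu$, nor the constants in Assumption 2.3. We may therefore assume that $a_j\ge b_j$ for all $j$. Below, $C$ denotes constants depending only on $n,p,\alpha,L$.

*Step 1: the concave index.* Take $i$ from Lemma 2.6(b) and put $s:=a_i$. By Lemma 2.5, $s>0>b_i$ and $\phi_a(\zeta_i)<0$. In particular $\nu(x)\ge s>0$. Set

$$\varepsilon:=\rho s^{2-r}\le\delta:=\rho\,\nu(x)^{2-r}.$$

We assume that $\delta\le1$, and show that $x$ is not a local solution if $\delta$ is small enough.

Since $|u_i|\le\Gamma|v_i|$, identity (2.2) gives, at $\zeta_i$,

$$|\phi_a|\le\Gamma\phi_b=\Gamma\varepsilon s^{r-1},\qquad (r-1)s^r\le-\phi\le(1+\Gamma)s^r. \tag{3.1}$$

It follows that

$$\|(u,v)\|_\infty\le\Gamma|v_i|\le\Gamma(1+\Gamma)\,\varepsilon s^{2r-1}. \tag{3.2}$$

So Lemma 3.1 applies to every $\zeta_j$.

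*Step 2: location of $x$.* Let $Z(x):=\|(H(x),F(x))\|_\infty$. From $\phi_a(\zeta_i)<0$ we get $s^{r-1}\le\rho Z(x)$, that is, $s\le\varepsilon Z(x)$. Lemma 3.1(b) now yields $|a_j|\le C\delta^{2/3}Z(x)$ for every $j$. By (2.3),

$$\|x-x^*\|\le C\delta^{2/3}\big(Z(x^*)+L\|x-x^*\|\big).$$

For small $\delta$ we obtain $\|x-x^*\|\le1$, and hence $s\le Z(x^*)+L$. Let $K$ be a Lipschitz constant of the Jacobian of $(H,F)$ on the ball of radius $2$ about $x^*$.

*Step 3: a descent curve.* For $j\ne i$, let $e^j$ and $h_j$ be given by Lemma 3.1(a), and put

$$\Xi_j:=|e^j_2|H_j+|e^j_1|F_j.$$

Put $\Xi_i:=H_i$. By Lemma 2.6(a) there is a point $x_t$ with

$$\Xi_i(x_t)=\Xi_i(x)+t,\qquad \Xi_j(x_t)=\Xi_j(x)\quad(j\ne i),$$

and $\|x_t-x\|\le\Gamma|t|$. Since $(|e^j_2|,|e^j_1|)$ is orthogonal to $e^j$, the increment of $(H_j,F_j)$ from $x$ to $x_t$ has the form $\tau_je^j$ for $j\ne i$. For $j=i$ it has the form $(t,\omega)$. Here $|\tau_j|,|\omega|\le C|t|$.

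Expand $h_j$ at $0$ for $j\ne i$, and expand $\psi$ at $\zeta_i$, where it is smooth. This gives

$$
\begin{aligned}
\Psi(x_t,\rho)-\Psi(x,\rho)={}&u^T(H(x_t)-H(x))+v^T(F(x_t)-F(x))\\
&+\tfrac12\sum_{j\ne i}h_j''(0)\tau_j^2+\tfrac12(t,\omega)\nabla^2\psi(\zeta_i)(t,\omega)^T+o(t^2).
\end{aligned}
$$

By (2.1) and (3.2), the first line on the right is at most $CK\varepsilon s^{2r-1}t^2$ for small $t$. By (3.1),

$$
\begin{aligned}
(t,\omega)\nabla^2\psi(\zeta_i)(t,\omega)^T&=(\phi_at+\phi_b\omega)^2+\phi\big(r(r-1)s^{r-2}t^2+2\rho t\omega\big)\\
&\le\big(C\varepsilon-r(r-1)^2\big)s^{2r-2}t^2.
\end{aligned}
$$

Together with Lemma 3.1(a), these bounds give

$$\Psi(x_t,\rho)-\Psi(x,\rho)\le\tfrac12s^{2r-2}\Big(-r(r-1)^2+C\delta^{\frac2{p+2}}+CKs\delta\Big)t^2+o(t^2).$$

By Step 2, $Ks$ is bounded independently of $x$ and $\rho$. The bracket is therefore negative for small $\delta$, and $x$ is not a local solution. If $H$ and $F$ are affine, then $K=0$ and Step 2 is not needed. ∎

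### 3.2. Convergence Analysis.

Combining Theorem 3.2 with a routine estimate for the solutions of (1.2), we obtain a statement about all local solutions.

**Corollary 3.3.** Let Assumption 2.3 hold. There are $c,C>0$ such that, for every $\rho>0$ and every local solution $x^\rho$ of (1.3), the following statements hold.

(a) If $p=1$ and $\rho\le c$, then $\mathcal G(x^\rho,\rho)=0$ and $\|x^\rho-x^*\|\le C\rho$.

(b) If $p>1$, then either $\mathcal G(x^\rho,\rho)=0$ and $\|x^\rho-x^*\|\le C\rho^p$, or $\nu(x^\rho)>(c/\rho)^{p/(p-1)}$.

*Proof.* By Theorem 3.2, it suffices to consider a solution $x$ of (1.2). For it, $a_jb_j\le0$ for all $j$. Let $(a_j^*,b_j^*)$ correspond to $x^*$. Since $a_j^*b_j^*=0$,

$$(a_j-a_j^*)(b_j-b_j^*)\le-(a_j-a_j^*)b_j^*-a_j^*(b_j-b_j^*)\le2LZ(x^*)\|x-x^*\|.$$

Thus $\|x-x^*\|\le2LZ(x^*)/\alpha$, and $Z(x)$ is bounded independently of $\rho$. If $\phi(a,b)=0$ and $a\ge b$, then $a=0$ or $a=(\rho|b|)^p$. Hence (2.3) gives $\|x-x^*\|\le\Gamma(\rho Z(x))^p$. ∎

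The next example shows that Theorem 3.2 fails for merely monotone problems.

**Example 3.4.** Let $p=1$, and let $\gamma\in(0,0.05)$ solve $7\gamma(7-\gamma)=2$. Take $H(x)=x$ and

$$F(x)=(3x_2-5,\ \ x_3-3x_1,\ \ -x_2-7-\gamma).$$

The matrix of this LCP is skew-symmetric, and $(-1,-1,-4)$ is strictly feasible. Put $x=\rho y$ and $\Delta=y_3-3y_1$. Where $y>0$, $\Delta>0$ and $F_1,F_3<0$, we have $\mathcal G=\rho^2g$ with

$$g=\big(y_1(y_1-5+3\rho y_2),\ \ y_2^2+\Delta^2+\rho y_2\Delta,\ \ y_3(y_3-7-\gamma-\rho y_2)\big).$$

Consider the polynomial $f(y,\rho)=\frac12\|g\|^2$ at $y=(2,0,7)$, $\rho=0$. There $g=(-6,1,-7\gamma)$, $\nabla_yf=0$, and

$$\nabla_y^2f=\begin{pmatrix}43&0&-18\\0&2&0\\-18&0&6+(7-\gamma)^2-14\gamma\end{pmatrix}\succ0,\qquad \frac{\partial^2f}{\partial\rho\,\partial y_2}=49\gamma-35<0.$$

The implicit function theorem gives strict local minimizers $y(\rho)$ of $f(\cdot,\rho)$ with $y_2'(0)>0$. For all small $\rho>0$ they lie in the region above. So $\rho y(\rho)$ is a spurious strict local solution of (1.3).

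## 4. Spurious Local Solutions for $p>1$.

In this section $p>1$, so that $1<r<2$. We show that the second alternative in Corollary 3.3(b) occurs. We first prescribe the values $a=x$ and $b=Mx$, and then construct $M$. The tool is the multi-secant BFGS update of Schnabel [10].

**Lemma 4.1.** Let $M$ and $X^TY$ be SPD, where $X$ and $Y$ have the same size. Then

$$U(M;X,Y):=M-MX(X^TMX)^{-1}X^TM+Y(X^TY)^{-1}Y^T$$

is SPD and maps $X$ to $Y$. It depends continuously on its arguments, and equals $M$ if $MX=Y$.

*Proof.* The matrix $X$ has full column rank. The first two terms form a positive semidefinite matrix whose kernel is the range of $X$. The last term is positive semidefinite, and is positive definite on that range. The other claims follow by substitution. ∎

In the next two lemmas $\rho=1$. We split vectors of $\mathbb R^{2k}$ into halves, $d=(d',d'')$. With $P:=a_+^r+b_+^r$, the first and second derivatives of $t\mapsto\psi(ta,tb)$ at $t=1$ are

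$$R(a,b):=\phi\cdot(2ab+rP),\qquad S(a,b):=(2ab+rP)^2+\phi\cdot\big(2ab+r(r-1)P\big).$$

Note that $R=a\psi_a+b\psi_b$.

**Lemma 4.2.** There are $k$, $\eta_0>0$ and vectors $a,b\in\mathbb R^{2k}$, depending continuously on $\eta\in[0,\eta_0]$, with the following properties. Here $(u_j,v_j)=\nabla\psi(a_j,b_j)$.

(a) $a'$ and $b'$ have no zero component, $a''$ is a fixed positive multiple of $\mathbf 1$, and $b''=\eta\mathbf 1$.

(b) For the two-column matrices $X_\eta:=[a,\ v]$ and $Y_\eta:=[b,\ -u]$, the matrix $X_\eta^TY_\eta$ is SPD.

(c) At $\eta=0$, $S(a_j,b_j)>0$ for every $j$.

*Proof.* For $0\le\tau\le12/(2-r)$ and large $\ell$, let

$$\zeta_1:=(\ell,\ \tau\ell^{-r-1}-\ell^{r-1}).$$

Then $\phi(\zeta_1)=\tau\ell^{-r}$, and

$$R(\zeta_1)=2\tau^2\ell^{-2r}-(2-r)\tau,\qquad u_1v_1=\tau^2\ell^{-2r}\big(\tau\ell^{-r}+(r-1)\ell^r\big).$$

Moreover $S(\zeta_1)\to\infty$ as $\ell\to\infty$, uniformly in $\tau$. Fix $\ell$ so large that $b_1<0$, $u_1v_1<1$ and $S(\zeta_1)>0$ on the whole interval of $\tau$, and that $R(\zeta_1)$ decreases strictly from $0$ to a value below $-11$.

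For an integer $m$, put $k=m+2$ and choose the other points as in the table. The last four columns give the sums over each group at $\eta=0$.

| indices | $\zeta_j$ | $\sum R(\zeta_j)$ | $\sum a_jb_j$ | $\sum u_jv_j$ | $\sum b_jv_j$ |
|---|---|---|---|---|---|
| $j=2$ | $(1,-3)$ | $12-2r$ | $-3$ | $4(r-3)$ | $6$ |
| $3\le j\le k$ | $(-m^{-1/3},-m^{-1/3})$ | $2m^{-1/3}$ | $m^{1/3}$ | $m^{-1}$ | $m^{-1/3}$ |
| $k<j\le2k$ | $(m^{-1},\eta)$ | $krm^{-2r}$ | $0$ | $krm^{-3r}$ | $0$ |

In each group the two factors $\phi$ and $2ab+r(r-1)P$ have the same sign, so $S>0$.

For large $m$ and $\eta=0$ we have $\sum_{j\ge2}R(\zeta_j)\in(8,11)$. A unique $\tau$ therefore gives

$$a^Tu+b^Tv=\sum_jR(\zeta_j)=0.$$

With this choice,

$$X_0^TY_0=\begin{pmatrix}a^Tb&b^Tv\\ b^Tv&-u^Tv\end{pmatrix}.$$

As $m\to\infty$, we have $a^Tb\to\infty$, eventually $-u^Tv>2$, and $b^Tv$ stays bounded. Fix $m$ so that this matrix is positive definite. For small $\eta$, the equation $\sum_jR(\zeta_j)=0$ still determines $\tau$ continuously, and positive definiteness persists. ∎

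**Lemma 4.3.** There are an SPD matrix $M$ and a point $\bar x$ with the following properties. No component of $\bar x$ or $M\bar x$ is zero, and for LCP$(M,0)$,

$$\Psi(\bar x,1)>0,\qquad\nabla\Psi(\bar x,1)=0,\qquad\nabla^2\Psi(\bar x,1)\succ0.$$

*Proof.* Take the data of Lemma 4.2. Suppose that $\eta>0$ and that a symmetric matrix $M$ satisfies $MX_\eta=Y_\eta$. Then $Ma=b$ and $u+Mv=0$, so $\bar x=a$ is stationary. Also $\Psi(a,1)>0$, because $u^Tv\ne0$. The Hessian form at $a$ is

$$Q_\eta(d,Md)+\beta_\eta\|(Md)''\|^2, \tag{4.1}$$

where $\beta_\eta:=\psi_{bb}(\zeta_{2k})$ and

$$Q_\eta(d,e):=\sum_{j\le2k}\big(\psi_{aa}(\zeta_j)d_j^2+2\psi_{ab}(\zeta_j)d_je_j\big)+\sum_{j\le k}\psi_{bb}(\zeta_j)e_j^2 .$$

The coefficients of $Q_\eta$ extend continuously to $\eta=0$, and $Q_0(a,b)=\sum_jS(\zeta_j)>0$. On the other hand,

$$\beta_\eta\ge r(r-1)\phi(\zeta_{2k})\,\eta^{r-2}\to\infty\quad\text{as }\eta\downarrow0,$$

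because $r<2$.

*Step 1: a family of matrices at $\eta=0$.* The SPD matrices of order $2k$ are exactly the matrices

$$\mathcal M(N,K,W):=\begin{pmatrix}N+K^TWK&-K^TW\\-WK&W\end{pmatrix}$$

with $N,W$ SPD and $K$ arbitrary. Since $b''=0$, the equation $\mathcal M(N,K,W)X_0=Y_0$ reads

$$Ka'=a'',\qquad Na'=b',\qquad W(Kv'-v'')=u'',\qquad Nv'+K^Tu''=-u'. \tag{4.2}$$

By Lemma 4.1, it has a solution $(N,K_0,W_0)$ with $N,W_0$ SPD.

Let $\Pi:=\mathbf 1\mathbf 1^T/k$, and let $E$ be a $k\times k$ matrix with kernel $\mathbb Ra'$ and range $\mathbf 1^\perp$. For $t>0$ put $K:=\Pi K_0+tE$. Both $a''$ and $u''$ are positive multiples of $\mathbf 1$. Hence $Ka'=a''$ and $K^Tu''=K_0^Tu''$, and so

$$(u'')^T(Kv'-v'')=(u'')^TW_0^{-1}u''>0.$$

Lemma 4.1, applied with one column, gives an SPD matrix $W$ with $W(Kv'-v'')=u''$. Thus $M^t:=\mathcal M(N,K,W)$ is SPD and satisfies (4.2).

*Step 2: choice of $t$.* If $(M^td)''=0$, then $d=(d',Kd')$ and $M^td=(Nd',0)$. Let $\kappa:=\psi_{aa}(\zeta_{2k})>0$. The ranges of $\Pi$ and $E$ are orthogonal, so for such $d$,

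$$Q_0(d,M^td)=\widetilde Q(d')+\kappa t^2\|Ed'\|^2,$$

where the quadratic form $\widetilde Q$ does not depend on $t$. For $d'=a'$ we have $d=a$, and hence $\widetilde Q(a')=Q_0(a,b)>0$. By Proposition 2.4(b), we can fix $t$ so that $Q_0(d,M^td)>0$ whenever $d\ne0$ and $(M^td)''=0$. A second application gives $\beta$ such that

$$Q_0(d,M^td)+\beta\|(M^td)''\|^2$$

is positive definite on $\mathbb R^{2k}$.

*Step 3: choice of $\eta$.* Put $M_\eta:=U(M^t;X_\eta,Y_\eta)$. This matrix is SPD, maps $X_\eta$ to $Y_\eta$, and tends to $M^t$ as $\eta\downarrow0$. For small $\eta>0$, the form $Q_\eta(d,M_\eta d)+\beta\|(M_\eta d)''\|^2$ is positive definite and $\beta_\eta\ge\beta$. So (4.1) is positive definite for $M=M_\eta$. ∎

**Theorem 4.4.** For every $p>1$ there are an SPD matrix $M$ and a vector $\bar x$ with a positive component such that the following holds. For every $q$ and all sufficiently small $\rho>0$, problem (1.3) for LCP$(M,q)$ has a spurious strict local solution

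$$x^\rho=\rho^{-\frac p{p-1}}\,\bar x+O(1).$$

In particular, $\nu(x^\rho)$ has exact order $\rho^{-p/(p-1)}$. If $q=0$, then $\rho^{-p/(p-1)}\bar x$ is such a solution for every $\rho>0$.

*Proof.* Take $M$ and $\bar x$ from Lemma 4.3. Let $f(y,w)$ denote the function $\Psi(y,1)$ of LCP$(M,w)$. It is smooth near $(\bar x,0)$. By the implicit function theorem, for small $w$ the function $f(\cdot,w)$ has a strict local minimizer $y(w)=\bar x+O(\|w\|)$ with positive value.

Put $t:=\rho^{-p/(p-1)}$, so that $\rho t^{2-r}=1$. For LCP$(M,q)$ we then have

$$\Psi(ty,\rho)=t^{2r}f(y,q/t). \tag{4.3}$$

Take $x^\rho:=t\,y(q/t)$. ∎

These points can trap a warm-started method. Let $\rho^{i+1}=\sigma\rho^i$ with $\sigma\in(0,1)$, as in [12, Algorithm 1]. We call the inner solver *local* if it returns a stationary point $x^{i+1}$ of $\Psi(\cdot,\rho^i)$ lying in the same connected component as $x^i$ of the set $\{x:\Psi(x,\rho^i)\le\Psi(x^i,\rho^i)\}$.

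**Corollary 4.5.** Let $p>1$ and let $M$ be as in Theorem 4.4. There is $\sigma_0<1$ with the following property. For every $q$ and all sufficiently small $\rho^0$, there is a nonempty open set of starting points from which $\nu(x^i)\to\infty$, for every $\sigma\in(\sigma_0,1)$ and every local inner solver.

*Proof.* Choose closed balls $B'\subset\operatorname{int}B$ centered at $\bar x$, and let $\delta$ be the radius of $B'$. We can choose them so that, for all small $w$,

$$\nabla_y^2f(\cdot,w)\succ0\ \text{ on }B,\qquad \max_{B'}f(\cdot,w)<\min_{\partial B}f(\cdot,w),\qquad \|y(w)-\bar x\|\le\delta/2.$$

Let $t_i:=(\rho^i)^{-p/(p-1)}$, and suppose that $x^i/t_i\in B'$. By (4.3), the relevant component of the level set lies in $t_iB$. The only stationary point there is $t_iy(q/t_i)$, so this point is $x^{i+1}$. Hence

$$x^{i+1}/t_{i+1}=\sigma^{p/(p-1)}y(q/t_i),$$

which lies in $B'$ when $\sigma$ is close to $1$. Induction proves the claim for all $x^0\in t_0\operatorname{int}B'$. ∎

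The corollary makes no claim about the value $\sigma=0.1$ used in the experiments of [12], or about solvers that jump between components. The matrix $M$ depends on $p$, and we have not tried to keep its order or condition number small.

## 5. The Threshold for $p=1$.

From now on $p=1$, so $\phi$ is a quadratic form on each closed quadrant. We begin with its behavior along the tangents of its level curves.

**Lemma 5.1.** Let $\zeta\in\mathbb R^2$ and $w=\pm(\phi_b(\zeta),-\phi_a(\zeta))$. For all small $t\ge0$,

$$\phi(\zeta+tw)=\phi(\zeta)(1+\kappa t^2),$$

where $\kappa\in\{-\rho^2,\ 4-\rho^2\}$, and $\kappa=-\rho^2$ unless $\zeta\ge0$.

*Proof.* A short initial segment of the ray lies in one closed quadrant. There $\phi(z)=\frac12z^TTz$ with $T$ symmetric. We have $\det T=4-\rho^2$ in the positive quadrant and $\det T=-\rho^2$ in the other three. Since $\nabla\phi(\zeta)=T\zeta$, we get $w^TT\zeta=0$ and $w^TTw=\det T\cdot\zeta^TT\zeta$. ∎

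**Theorem 5.2.** Let $p=1$ and $\rho\ge2$, and let $H$ and $F$ be affine. Then (1.3) has no spurious strict local solution. If $(H,F)$ is also a uniform P-pair, then (1.3) has no spurious local solution at all.

*Proof.* Let $x$ be stationary with $\mathcal G(x,\rho)\ne0$. Put $A=\nabla H$, $B=\nabla F$ and

$$\mathcal L:=\{(Ad,Bd):d\in\mathbb R^n\}.$$

If $\dim\mathcal L<n$, then $\Psi$ is constant on a line through $x$, so $x$ is not strict. This case cannot occur for a uniform P-pair.

Let $\dim\mathcal L=n$. By (2.1) and Lemma 2.5, $\mathcal L$ lies in the hyperplane $\mathcal V:=(u,v)^\perp$ of $\mathbb R^{2n}$. Thus $\dim\mathcal V/\mathcal L=n-1$. Define

$$\mathcal R_j:=\begin{cases}\{\pm(\phi_b(\zeta_j),-\phi_a(\zeta_j))\},&\zeta_j\ne0,\\ \{(-1,0),\,(0,-1),\,(\rho,-1),\,(-1,\rho)\},&\zeta_j=0.\end{cases}$$

Each $\mathcal R_j$ consists of nonzero vectors and contains $0$ in its convex hull; in the second case this uses $\rho\ge1$. For $w\in\mathcal R_j$ and small $t\ge0$,

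$$|\phi(\zeta_j+tw)|\le|\phi(\zeta_j)|. \tag{5.1}$$

If $\zeta_j\ne0$, this follows from Lemma 5.1 and $\rho\ge2$. If $\zeta_j=0$, both sides vanish.

Placed in the $j$th pair of coordinates, $\mathcal R_j$ is a subset of $\mathcal V$. Apply Proposition 2.4(c) in $\mathcal V/\mathcal L$. We obtain $w^j\in\mathcal R_j$, numbers $\lambda_j\ge0$ that are not all zero, and a vector $d$ with

$$((Ad)_j,(Bd)_j)=\lambda_jw^j\quad\text{for all }j.$$

Then $d\ne0$. By (5.1), $\Psi(x+td,\rho)\le\Psi(x,\rho)$ for small $t>0$. So $x$ is not a strict local solution.

For a uniform P-pair, some $j$ has $\lambda_j>0$ and $w_1^jw_2^j>0$. This forces $\zeta_j\ne0$ and $\phi_a\phi_b<0$ at $\zeta_j$. By Lemma 2.5, $\phi(\zeta_j)<0$ and $\zeta_j\not\ge0$. Lemma 5.1 then makes (5.1) strict for this $j$ and small $t>0$. Hence $x$ is not a local solution. ∎

Constant functions $H$ and $F$ show that the word "strict" is needed in the first assertion. We finally prove that the number $2$ cannot be lowered, even for SPD problems.

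**Theorem 5.3.** Let $p=1$ and $0<\rho<2$. Let $n(\rho)$ be the least dimension of an LCP with an SPD matrix for which (1.3) has a spurious local solution. Then

$$1+\frac{16\rho^6}{(4-\rho^2)^3}\le n(\rho)\le2+\frac{\rho^2(2+\rho)}{(2-\rho)^3}.$$

The same bounds hold if the local solution is required to be strict. In particular, $n(\rho)\sim16/(2-\rho)^3$ as $\rho\uparrow2$.

*Proof.* (I) *Lower bound.* Let $x$ be a spurious local solution. Write $g_j:=\phi(\zeta_j)$, and let $\mathcal P:=\{j:\zeta_j\ge0\}$ and $\mathcal N:=\{j:g_j<0\}$. These sets are disjoint. The identity

$$\phi_a\phi_b=\rho^2ab+2\rho(a_+^2+b_+^2)+4a_+b_+$$

shows that $\phi_a\phi_b\ge\rho\phi$ everywhere, and that $\phi_a\phi_b\ge2\rho\phi$ when $a,b\ge0$. By (2.1), $Mv=-u$. Hence

$$0\ge u^Tv\ge2\rho\sum_{j\in\mathcal P}g_j^3+\rho\sum_{j\notin\mathcal P}g_j^3.$$

Since $g\ne0$, it follows that $\mathcal N\ne\emptyset$ and

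$$\sum_{\mathcal N}|g_j|^3\ge2\sum_{\mathcal P}g_j^3. \tag{5.2}$$

Along $x+tv$, the point $\zeta_j$ moves in the direction $(v_j,-u_j)=g_j(\phi_b,-\phi_a)$. By Lemma 5.1, as $t\downarrow0$,

$$\Psi(x+tv,\rho)=\Psi(x,\rho)+t^2\sum_j\kappa_jg_j^4+O(t^4).$$

Local minimality therefore gives

$$\rho^2\sum_{\mathcal N}g_j^4\le(4-\rho^2)\sum_{\mathcal P}g_j^4. \tag{5.3}$$

In particular $\sum_{\mathcal P}g_j^4>0$, so $|\mathcal N|\le n-1$. Hölder's inequality and (5.2) yield

$$\sum_{\mathcal N}g_j^4\ge(n-1)^{-1/3}\Big(\sum_{\mathcal N}|g_j|^3\Big)^{4/3}\ge\Big(\frac{16}{n-1}\Big)^{1/3}\sum_{\mathcal P}g_j^4.$$

Comparison with (5.3) proves the lower bound.

(II) *Upper bound.* Put $k:=2+\rho$. Let $m$ be the least integer greater than $\rho^2k/(2-\rho)^3$, and let $n=m+1$. This choice of $m$ allows us to pick $\lambda>0$ with

$$m\rho^4\lambda^3>k^4,\qquad m\rho^6\lambda^4<(2-\rho)k^5.$$

Set $\theta:=m\rho^2\lambda^2/k^2$ and $\omega:=m\lambda/\theta$. The two inequalities become

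$$\theta>\omega,\qquad(2-\rho)\omega^2>k\theta. \tag{5.4}$$

In $\mathbb R^m\times\mathbb R$, let $d^1=(\mathbf 1,-\theta)$ and $d^2=(\mathbf 1,-\omega)$. Define a matrix $N$ by

$$Nd^1=(-\lambda\mathbf 1,-\theta),\qquad Nd^2=(\lambda\mathbf 1,\omega),\qquad N(\xi,0)=4\lambda(\xi,0)\ \text{ for }\xi\perp\mathbf 1.$$

The plane spanned by $d^1,d^2$ and its orthogonal complement are invariant under $N$. Moreover,

$$\big((d^i)^TNd^j\big)_{i,j=1,2}=(\theta-\omega)\operatorname{diag}(\theta,\omega).$$

So $N$ is SPD. Let $\widehat F(y):=N(y-\mathbf 1)+(-\lambda\mathbf 1,1)$ and

$$f(y):=\tfrac12\sum_{j\le m}\big(\rho y_j\widehat F_j(y)\big)^2+\tfrac12\big(\rho y_n\widehat F_n(y)+y_n^2+\widehat F_n(y)^2\big)^2.$$

Write $y=\mathbf 1+sd^1+td^2+(\xi,0)$ with $\xi\perp\mathbf 1$. For $j\le m$,

$$y_j=1+s+t+\xi_j,\qquad \widehat F_j=-\lambda(1+s-t-4\xi_j).$$

The last bracket in $f$ equals $k(1-\theta s)^2+(2-\rho)\omega^2t^2$. The linear terms of $f$ cancel because $m\rho^2\lambda^2=k^2\theta$. Up to third-order terms,

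$$f(y)-f(\mathbf 1)=3k^2\theta(1+\theta)s^2+k\big((2-\rho)\omega^2-k\theta\big)t^2+\tfrac12\rho^2\lambda^2\|\xi\|^2.$$

By (5.4), $y=\mathbf 1$ is a strict local minimizer of $f$, and $f(\mathbf 1)>0$.

It remains to realize $f$ as a function $\Psi$. Let $D=\operatorname{diag}(\eta,\dots,\eta,1)$ and $E=\operatorname{diag}(1,\dots,1,0)$, and define

$$F(x):=D^{-1}\widehat F(D^{-1}x)-\rho^{-1}Ex.$$

The matrix of $F$ is $D^{-1}(N-\rho^{-1}\eta^2E)D^{-1}$, which is SPD for small $\eta>0$. Let $x=Dy$ with $y$ near $\mathbf 1$. For $j\le m$ we have $x_j>0>F_j(x)$, so

$$\mathcal G_j=\rho x_jF_j(x)+x_j^2=\rho y_j\widehat F_j(y).$$

Also $x_n=y_n>0$ and $F_n(x)=\widehat F_n(y)>0$. Therefore $\Psi(Dy,\rho)=f(y)$ near $y=\mathbf 1$, and $D\mathbf 1$ is a spurious strict local solution. ∎

For an LCP with a P-matrix and $p=1$, Theorems 3.2 and 5.2 confine spurious local solutions to a range $c<\rho<2$, with $c>0$ independent of $q$. At $\rho=1$, the initial value used in [12], Theorem 5.3 shows that they occur for an SPD problem with at most five variables.
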